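# Exact Asymptotics for Orthogonal Matching Pursuit: Support Recovery and Generalization on the Gaussian Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the high-dimensional limit of orthogonal matching pursuit (OMP) for an i.i.d. Gaussian design, with Gaussian noise or no noise. The sample size and the sparsity are fixed fractions, below one, of the dimension. The rescaled coefficients are bounded and have a limiting empirical law. OMP may run for linearly many iterations and select linearly many wrong features. We prove that its path converges to the unique solution of a free boundary problem for Brownian motion. The solution gives the limiting training error, generalization error, and numbers of true and false selections. Without noise, it gives a necessary and sufficient condition for support recovery before the support size approaches the sample size. This condition depends on the magnitudes of the coefficients. For sufficiently spread magnitudes, any sampling ratio above the sparsity ratio suffices.

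## 1 Introduction

In sparse linear regression we observe $\mathbf A\in\mathbb R^{n\times d}$ and $\mathbf y=\mathbf A\bar{\mathbf x}+\boldsymbol\eta$, where $\bar{\mathbf x}$ has $s^*$ non-zero entries. OMP is the standard greedy method for this problem. It repeatedly adds the column most correlated with the residual and refits by least squares.

Early analyses give conditions under which OMP never selects a wrong column [19, 11, 20]. Zhang [21] showed that much weaker assumptions suffice if OMP may make mistakes and continue. Somani, Gupta, Jain and Netrapalli [15] used this support expansion to bound support recovery and generalization error under restricted strong convexity, and they constructed designs on which a large expansion is necessary. These bounds hold up to constants or logarithmic factors. They do not say where OMP starts to work on a typical design, or how many wrong columns it selects.

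For $\ell_1$ methods on Gaussian designs, such questions have exact answers when $n$, $s^*$ and $d$ are proportional. These include the Donoho–Tanner transition [9], the risk of the Lasso [2], and the false discoveries along its path [18]. For OMP, simulations show a transition that changes with the distribution of the coefficients [16]. Theory covers the first wrong selection of sequential methods [17] and a large-system calculation for a stagewise variant with few stages [10]. To our knowledge, no exact limit was known for OMP itself. The usual state evolution arguments do not apply, because OMP makes order $d$ adaptive steps.

We obtain this limit for Gaussian designs with $n/d\to\delta\in(0,1)$ and bounded rescaled coefficients. Theorem 3.1 describes the path of OMP through two deterministic functions, which form the unique solution of a free boundary problem. Theorem 4.1 derives the noiseless recovery condition and the exact support expansion. Corollary 4.1.1 shows that, for suitable coefficient distributions, OMP succeeds with arbitrarily close to one sample per non-zero coefficient. This is impossible for $\ell_1$ minimization.

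Our starting point is an observation of Fletcher and Rangan [11]. For a version of OMP restricted to the true support, the suitably scaled correlations of the other columns are samples of Brownian motions. Using Gaussian conditioning in the style of [5, 2], we extend this to an exact description of the actual algorithm, mistakes included (Theorem 3.2).

The resulting particle system is related to the inverse first-passage problem [1, 6] and to Brownian particles with selection [8, 3]. From that literature we borrow the comparison of tail functions through an obstacle problem. There, all particles follow the same dynamics and the removal rate is prescribed. Here the drifts differ between particles, and both the drifts and the removal rate depend on the solution. Uniqueness under this feedback is the main technical step.

**Notation:** Matrices and vectors are bold, and $\mathbf A_i$ is the $i$-th column of $\mathbf A$. We write $\mathbf S^*=\operatorname{supp}(\bar{\mathbf x})$ and $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$. The density of $\mathcal N(0,t)$ is $p_t$. "With high probability" means with probability tending to one.

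## 2 Preliminaries and Setting

**Algorithm 1 (OMP).** Set $\mathbf S_0=\emptyset$ and $\mathbf r_0=\mathbf y$. For $j=0,1,\dots$, while $\mathbf r_j\ne\mathbf 0$:

1. Choose $i_j\in\arg\max_{i\notin\mathbf S_j}|\mathbf A_i^T\mathbf r_j|$ and set $\mathbf S_{j+1}=\mathbf S_j\cup\{i_j\}$.
2. Let $\mathbf x_{j+1}$ minimize $\|\mathbf A\mathbf x-\mathbf y\|_2$ over vectors supported on $\mathbf S_{j+1}$.
3. Set $\mathbf r_{j+1}=\mathbf y-\mathbf A\mathbf x_{j+1}$.

**Definition 2.1 (Proportional Gaussian ensemble).** The entries of $\mathbf A$ are i.i.d. $\mathcal N(0,1)$. The noise $\boldsymbol\eta\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf A$, and $\sigma\ge0$ is fixed. The signal is deterministic, with $\bar x_i=\xi_i/\sqrt d$ and $|\xi_i|\le M$. As $d\to\infty$, the empirical law of the $\xi_i$ converges weakly to the law of a random variable $X$, and
$$n/d\to\delta\in(0,1),\qquad s^*/d\to\alpha:=\mathbb P(X\ne0)\in(0,1).$$

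As in [15], we study two criteria.

1. **Support recovery:** whether $\mathbf S^*\subseteq\mathbf S_j$, and how large $j$ must be.
2. **Generalization error:** the in-sample quantity $\frac1n\|\mathbf A(\mathbf x_j-\bar{\mathbf x})\|_2^2$.

Both are governed by the following problem. Let $B$ be a standard Brownian motion independent of $X$, and put
$$\tau=\frac1{\delta(\sigma^2+\mathbb EX^2)}.$$

**Definition 2.2 (OMP system).** Given continuous functions $b:(\tau,\infty)\to(0,\infty)$ and $m:[\tau,\infty)\to\mathbb R$, set
$$C_t=m(t)X+B_t,\qquad \zeta=\inf\{t>\tau:|C_t|\ge b(t)\},\qquad s(t)=\mathbb P(\zeta\le t).$$
The pair $(b,m)$ *solves the OMP system* if, for all $t\ge\tau$,
$$s(t)=\delta\Big(1-e^{-\int_\tau^t b^{-2}}\Big),\tag{2.1}$$
$$\sigma^2m(t)+\mathbb E[XC_t;\zeta>t]=1.\tag{2.2}$$
We write $s_\infty=\lim_{t\to\infty}s(t)\le\delta$ and $T(t)=\sigma^2+\mathbb E[X^2;\zeta>t]$.

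Time $t$ stands for $d/\|\mathbf r_j\|_2^2$. The process $C_t$ is the scaled correlation of a typical column with the residual, and $\zeta$ is the time at which that column is selected. The boundary $b(t)$ is the largest absolute correlation.

**Table 1:** Results for i.i.d. Gaussian designs. Conditions on the signal strength are omitted.

| Related work | Wrong selections | Sample size | Type of result |
|---|---|---|---|
| [19, 11] (OMP) | none | $\gtrsim s^*\log d$ | sufficient condition |
| [21] (OMP, noiseless) | $O(s^*)$ | $\gtrsim s^*\log(d/s^*)$ | sufficient condition |
| [15] (OMP, noisy support recovery) | $O(s^*)$ | $\gtrsim (s^*)^2\log d$ | sufficient condition |
| [9, 2, 18] ($\ell_1$ methods) | allowed | proportional | exact limit |
| Theorems 3.1 and 4.1 (OMP) | allowed | proportional, $\delta<1$ | exact limit |

## 3 The limit of OMP

We begin with the main result.

**Theorem 3.1 (Limit of the OMP path).** *In the setting of Definition 2.1, the OMP system has exactly one solution. Fix $t>\tau$, and let $j=j(d)$ satisfy $j/d\to s(t)$. Then OMP runs for more than $j$ iterations with high probability, and in probability*
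$$\frac1d|\mathbf S_j\cap\mathbf S^*|\to\mathbb P(X\ne0,\ \zeta\le t),\tag{3.1}$$
$$\frac1n\|\mathbf A\mathbf x_j-\mathbf y\|_2^2\to\frac1{\delta t},\tag{3.2}$$
$$\frac1n\|\mathbf A(\mathbf x_j-\bar{\mathbf x})\|_2^2\to\sigma^2+\frac{1-2\sigma^2m(t)}{\delta t}.\tag{3.3}$$
*Moreover, the empirical law of $(\xi_i,\mathbf 1\{i\in\mathbf S_j\})_{i\le d}$ converges weakly in probability to the law of $(X,\mathbf 1\{\zeta\le t\})$.*

**Remark 1:** The function $s$ is continuous and strictly increasing, so the theorem covers $j=\lfloor ad\rfloor$ for every $a\in(0,s_\infty)$. Section 4 shows that OMP terminates after $(s_\infty+o(1))d$ iterations.

**Remark 2:** The limiting false discovery proportion is $\mathbb P(X=0\mid\zeta\le t)$. Thus (3.1) and (3.3) are counterparts for OMP of the Lasso results in [18] and [2].

The proof rests on an exact description at finite size. Treat the noise as a column that cannot be selected, by setting $\mathbf A_0=\boldsymbol\eta/\sigma$ and $\xi_0=\sigma\sqrt d$. If $\sigma=0$, let $\mathbf A_0$ be an independent standard Gaussian vector. Put $R_j=\{0,\dots,d\}\setminus\mathbf S_j$ and
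$$t_j=\frac d{\|\mathbf r_j\|_2^2},\qquad C_i^j=\frac{\sqrt d\,\mathbf A_i^T\mathbf r_j}{\|\mathbf r_j\|_2^2},\qquad T_j=\frac1d\sum_{i\in R_j}\xi_i^2.$$

**Theorem 3.2 (OMP as a particle system).** *Take the Gaussian design and noise of Definition 2.1, with any $n\le d$ and $T_0>0$. Let $B_0,\dots,B_d$ be standard Brownian motions and let $\Gamma_j\sim\chi^2_{n-j-1}$ for $-1\le j<n$, all independent. Then $(t_j,R_j,(C_i^j)_{i\in R_j})_j$ has the same law as the sequence generated by $t_0=d/(T_0\Gamma_{-1})$ and*
$$C_i^j=m_j\xi_i+B_i(t_j),\qquad m_j=\frac1{T_j}\Big(1-\frac1d\sum_{i\in R_j}\xi_iB_i(t_j)\Big),\tag{3.4}$$
$$i_j=\arg\max_{i\in R_j\setminus\{0\}}|C_i^j|,\qquad R_{j+1}=R_j\setminus\{i_j\},\qquad t_{j+1}=t_j+\frac{T_j}{T_{j+1}}\frac{(C^j_{i_j})^2}{\Gamma_j}.\tag{3.5}$$
*The sequence stops when $t_{j+1}=\infty$.*

**Proof sketch of Theorem 3.1** (see Appendix B for details): Since $\Gamma_j\approx d(\delta-s)$, equation (3.5) becomes $s'=(\delta-s)/b^2$, which is (2.1). Equation (3.4) becomes (2.2). A compactness argument shows that every limit point solves the OMP system.

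For uniqueness, we compare two solutions over a short time interval. Changing $b$ has a much smaller effect on $m$, because few particles are near the boundary. Conversely, we bound the change in $b$ by showing that the tail function of one solution stays below a shifted and slightly dilated tail function of the other. Log-concavity shows that the dilation compensates for the different drifts. The two estimates force the solutions to agree. $\square$

## 4 Support recovery for OMP

Proofs for this section are in Appendix C.

### 4.1 Noiseless case

Let $N\le n$ be the iteration at which the residual first vanishes.

**Theorem 4.1 (Exact recovery condition).** *In the setting of Definition 2.1 with $\sigma=0$, in probability*
$$N/d\to s_\infty,\qquad |\mathbf S^*\setminus\mathbf S_N|/d\to\mathbb P(X\ne0,\ \zeta=\infty).$$

- *If $s_\infty<\delta$, then $\mathbf S^*\subseteq\mathbf S_N$ and $\mathbf x_N=\bar{\mathbf x}$ with high probability.*
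- *If $s_\infty=\delta$, then for each fixed $\vareps>0$, with high probability $\mathbf S^*\not\subseteq\mathbf S_j$ for all $j\le(1-\varepsilon)n$.*

By (2.1), the first case occurs exactly when $\int_\tau^\infty b^{-2}<\infty$. In that case the support expansion $N/s^*$ converges to $s_\infty/\alpha$.

**Corollary 4.1.1 (Dependence on the magnitudes).** *Let $\sigma=0$.*

1. *For every bounded $X$ with $\alpha\in(0,1)$, there is $c_X>0$ such that $s_\infty=\delta$ whenever $\delta\le\alpha+c_X$.*
2. *Fix any $0<\alpha<\delta<1$. Given $X\ne0$, let $\log|X|$ be uniform on $[-L,0]$. Then $s_\infty\to\alpha$ as the integer $L$ tends to infinity.*

So for any $\delta>\alpha$ there are signals, with dynamic range independent of $d$, that OMP recovers. The $\ell_1$ transition does not depend on the magnitudes and lies strictly above $\alpha$ [9]. For $\delta$ slightly above $\alpha$, OMP therefore recovers these signals while $\ell_1$ minimization fails. At the same $(\alpha,\delta)$, OMP fails to recover signals with equal magnitudes within $(1-\varepsilon)n$ iterations.

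### 4.2 Noisy case

**Theorem 4.2.** *In the setting of Definition 2.1 with $\sigma>0$, we have $s_\infty=\delta$. For each $a\in(0,\delta)$, the numbers of missed and of wrongly selected indices after $\lfloor ad\rfloor$ iterations, divided by $d$, converge in probability to strictly positive limits.*

This is consistent with [15], whose recovery guarantee needs coefficients larger than ours by a factor of order $\sqrt{\log d}$.

## 5 Conclusion

On the proportional Gaussian ensemble with $\delta<1$ and bounded coefficients, a single well-posed free boundary problem determines the path of OMP and its recovery condition.

We have no closed form for the solution, and we have not proved that the condition $s_\infty<\delta$ is monotone in $\delta$. If $s_\infty=\delta$ and $\mathbb P(X\neq0,\zeta=\infty)=0$, our results do not decide whether exact recovery occurs during the last $o(n)$ iterations.

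## A General properties of Gaussians

Let $\rho_k^-$ and $\rho_k^+$ be the minimum and maximum of $\|\mathbf A\mathbf x\|_2^2$ over $k$-sparse unit vectors.

**Lemma A.1** ([7, 4]). *Let $n/d\to\delta\in(0,1)$. With high probability, the $n$ singular values of $\mathbf A$ and of $[\mathbf A_0\ \mathbf A]$ lie in $[c_\delta\sqrt d,\sqrt{5d}]$, where $c_\delta>0$. For each $a<\delta$ there is $c_{a,\delta}>0$ such that $\rho^-_{\lfloor ad\rfloor}\ge c_{a,\delta}\,d$ with high probability.*

**Lemma A.2** ([14]). *If $Z$ is a Gaussian vector and $f(z,\theta)$ is jointly log-concave, then $\mathbb Ef(Z,\theta)$ is log-concave in $\theta$.*

We apply Lemma A.2 to constraints on Brownian paths by imposing them on increasing finite sets of times and taking the limit.

## B Proofs of results in Section 3

We work up to an arbitrary finite time $\bar t$. The constants $K,c>0$ may change from line to line. They may depend on the model, on $\bar t$, and on the solutions under discussion.

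### B.1 Proof of Theorem 3.2

Let $V_j$ be the span of $\mathbf y$ and the selected columns, and let $\mathbf v_j=\sqrt d\,\mathbf r_j/\|\mathbf r_j\|_2^2$. This is the unique vector in $V_j$ that is orthogonal to the selected columns and satisfies $\mathbf y^T\mathbf v_j=\sqrt d$. We have $\|\mathbf v_j\|_2^2=t_j$ and $C_i^j=\mathbf A_i^T\mathbf v_j$. Since $\mathbf y=d^{-1/2}\sum_{i\ge0}\xi_i\mathbf A_i$,
$$\frac1d\sum_{i\in R_j}\xi_iC_i^j=1.\tag{B.1}$$

Let $\Pi_j$ be the projection of $\mathbb R^{R_j}$ onto $\boldsymbol\xi_{R_j}^\perp$. The *history* at step $j$ consists of $\mathbf y$, the selected indices and columns, and the projections of all columns onto $V_j$. It determines $i_j$. Let $\mathbf G_j$ be the projection of the columns in $R_j$ onto $V_j^\perp$, written in an orthonormal basis. We claim that, given the history, the $n-j-1$ rows of $\mathbf G_j$ are i.i.d. $\mathcal N(0,\Pi_j)$.

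The matrix $[\mathbf A_0\ \mathbf A]\Pi_0$ is independent of $\mathbf y\sim\mathcal N(0,T_0\mathbf I)$. This proves the claim for $j=0$ and gives the law of $t_0$. It also shows that $\Pi_0C^0\sim\mathcal N(0,t_0\Pi_0)$ given $\mathbf y$.

For the induction, let $\mathbf g$ be column $i_j$ of $\mathbf G_j$. Its entries have variance $T_{j+1}/T_j$, so $\|\mathbf g\|_2^2=(T_{j+1}/T_j)\Gamma_j$. If $\mathbf g=\mathbf 0$, the next residual vanishes. Otherwise the characterization of $\mathbf v_{j+1}$ gives
$$\mathbf v_{j+1}=\mathbf v_j-C^j_{i_j}\,\mathbf g/\|\mathbf g\|_2^2 .$$
Taking squared norms gives (3.5).

Given $\mathbf g$, the other columns of $\mathbf G_j$ equal a multiple of $\mathbf g\boldsymbol\xi_{R_{j+1}}^T$ plus a matrix with i.i.d. $\mathcal N(0,\Pi_{j+1})$ rows. The components of this last matrix along $\mathbf g$ and orthogonal to $\mathbf g$ are independent. The orthogonal component is $\mathbf G_{j+1}$, which proves the claim. The component along $\mathbf g$ shows that, given the history and $\mathbf g$,
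$$\Pi_{j+1}(C^{j+1}-C^j)_{R_{j+1}}\sim\mathcal N\big(0,(t_{j+1}-t_j)\Pi_{j+1}\big).$$
The remaining component of $C^{j+1}$ is fixed by (B.1). These are exactly the transitions of (3.4) and (3.5). $\square$

### B.2 Weak solutions

A *weak solution* is a random triple $(X,B,\zeta)$ together with a continuous function $m$. Here $(X,B)$ is as in Section 2 and $\zeta\in[\tau,\infty]$. Set $C_t=m(t)X+B_t$ and $s(t)=\mathbb P(\zeta\le t)$, and let $b(t)$ be the essential supremum of $|C_t|$ on $\{\zeta>t\}$. We require (2.2) and the following.

- **(W1)** The increments of $B$ after $t$ are independent of $(X,B_{[0,t]},\zeta\wedge t)$. Also, $s$ is locally Lipschitz, $s(\tau)=0$ and $s(t)<\delta$.
- **(W2)** $|C_\zeta|\ge b(\zeta)$ almost surely on $\{\zeta<\infty\}$.
- **(W3)** $\mathbb E[C_\zeta^2;\zeta\le t]=\int_\tau^t(\delta-s)$.

Under either definition of solution, $b\ge c$. Indeed, $\mathbb P(|C_t|\le b(t))\ge1-\delta$, and $C_t$ has density at most $(2\pi\tau)^{-1/2}$. A solution of the OMP system has $s'=(\delta-s)/b^2$ and $|C_\zeta|=b(\zeta)$, so it gives a weak solution.

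**Lemma B.1.** *For every weak solution, $(b,m)$ solves the OMP system and $\zeta$ is almost surely its hitting time. Moreover:*

1. *$m$ is Lipschitz on $[\tau,\bar t]$.*
2. *$b(t+h)\le b(t)+h^{2/5}$ for $0<h\le c$.*
3. *$b(\tau+h)=\beta(h)+o(1)$ as $h\downarrow0$. Here $\beta$ does not depend on the solution, tends to infinity, and is $O(\sqrt{\log(1/h)})$.*

*Proof. Part 1.* By (2.2), $T(t)>0$. Optional stopping gives
$$m(t)T(t)=1+\mathbb E[XB_\zeta;\zeta\le t].$$
Since $|B_\zeta|\le K+C_\zeta^2$, conditions (W1) and (W3) make the right side Lipschitz. So is $T$, and hence so is $m$.

*Part 2.* The function $b$ is lower semicontinuous, because paths are continuous and $\zeta$ has no finite atoms. Put $r=h^{2/5}/5$. The oscillation of $C$ on $[t,t+h]$ exceeds $r$ with probability at most $Ke^{-ch^{-1/5}}$. By Cauchy–Schwarz,
$$\mathbb E[C_\zeta^2;\ t<\zeta\le t+h,\ |C_\zeta|>b(t)+r]=o(h)$$
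uniformly in $t$. By (W3), the event $\zeta\in(t+h/2,t+h)$ contributes at least $ch$ to $\mathbb EC_\zeta^2$. So (W2) gives a time $t'$ in this interval with $b(t')\le b(t)+r$.

Repeat the argument on $[t',t+h]$, and so on. The times converge to $t+h$, and the increments sum to at most $r\sum_{k\ge0}2^{-2k/5}<h^{2/5}$. Lower semicontinuity finishes the proof.

*Part 3.* By (2.2), $m(\tau)=\delta\tau$. Define $\beta=\beta(h)$ by $\mathbb P(|C_\tau|>\beta)=h$. The variable $C_\tau$ is Gaussian plus bounded, so $|C_\tau|$ has hazard rate at least $cx$ at large $x$. Hence, for fixed $r>0$,
$$\mathbb P(|C_\tau|>\beta-r)/h\to\infty,\qquad \mathbb E[C_\tau^2;|C_\tau|>\beta+r]=o(h).$$
The oscillation of $C$ on $[\tau,\tau+h]$ exceeds $r$ with probability exponentially small in $1/h$. Since $s(\tau+h)\le Kh$, the first relation gives $b(\tau+h)\ge\beta-2r$. The second, with (W2) and (W3), gives $b(t')\le\beta+2r$ for some $t'\in(\tau,\tau+h)$. Now apply Part 2.

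*The hitting time.* Parts 2 and 3, with lower semicontinuity, show that $b$ is finite and right-continuous on $(\tau,\infty)$, with left limits $b(t-)\ge b(t)$. Almost surely, $|C_t|\le b(t)$ for all rational $t\in(\tau,\zeta)$, and hence for all $t\in(\tau,\zeta)$. With (W2), up to null sets,
$$\{|C|<b\text{ on }(\tau,t]\}\subseteq\{\zeta>t\}\subseteq\{|C|\le b\text{ on }(\tau,t]\}.$$
The function $r\mapsto\mathbb P(|C|\le b+r\text{ on }(\tau,t]\mid X)$ is log-concave and positive near $0$, hence continuous there. So the three events coincide almost surely.

A downward jump of $b$ would now give $\zeta$ an atom, so $b$ is continuous. Thus $|C_\zeta|=b(\zeta)$, and (W3) becomes $b^2s'=\delta-s$, which is (2.1). $\square$

### B.3 Limit points

In the particle system, put $\zeta_{i_j}=t_j$, and put $\zeta_i=\infty$ if $i$ is never selected. Let $\mu_d$ be the empirical law of $(\xi_i,B_i,\zeta_i)_{1\le i\le d}$.

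**Lemma B.2.** *The random measures $\mu_d$ are tight. Every limit point is almost surely the law of a weak solution. Along a convergent subsequence, $\max_{j:\,t_j\le\bar t}|m_j-m(t_j\vee\tau)|\to0$.*

*Proof.* The marginal of $(\xi_i,B_i)$ converges and $[0,\infty]$ is compact, which gives tightness. Also $t_0\to\tau$.

The next bounds hold with high probability, simultaneously for all $j$ with $t_j\le\bar t$. For OMP,
$$\|\mathbf r_j\|_2\le\|[\mathbf A_0\ \mathbf A]\|\sqrt{T_j},\qquad (C^j_{i_j})^2\ge\|\mathbf A^T\mathbf v_j\|_2^2/d.$$
So Lemma A.1 gives $T_j\ge1/(5t_j)$ and $(C^j_{i_j})^2\ge ct_j$. By Theorem 3.2, the same holds for the particle system.

Uniformly for $j\le n-\sqrt n$, we have $\Gamma_j=(1+o(1))(n-j)$. Thus $t_{j+1}\ge t_j(1+c/(n-j))$, which forces $j\le(\delta-c)d$.

Put $B_i^*=\sup_{[0,\bar t]}|B_i|$. Then $d^{-1}\sum_i(B_i^*)^4\le K$ and $\max_iB_i^*\le K\sqrt{\log d}$. Hence
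$$|m_j|\le K,\qquad T_{j+1}/T_j=1-O(1/d),\qquad c/d\le t_{j+1}-t_j\le K(\log d)/d.$$

Pass to a subsequence and a Skorokhod representation such that, almost surely, $\mu_d\to\mu$ and these bounds eventually hold for every integer $\bar t$. Under $\mu$, the function $s$ has the properties in (W1), and $T(t)>0$. Define the continuous function
$$m(t)=\big(1-\mathbb E_\mu[XB_t;\zeta>t]\big)/T(t),$$
which satisfies (2.2). The term $i=0$ of the sum in (3.4) tends to zero, and $\zeta$ has no finite atoms. So $m_j\to m(t)$ whenever $t_j\to t$, which is the asserted uniform convergence.

For the independence in (W1), let $\Phi_i$ be a bounded continuous function of $(\xi_i,B_i|_{[0,t]},\zeta_i\wedge t)$. Let $\Theta_i$ be a bounded continuous function, with mean zero, of the increments of $B_i$ after $t$. All the $\Phi_i$ are determined by the $\Gamma_j$ and the paths up to time $t$. Therefore $\mathbb E(d^{-1}\sum_i\Phi_i\Theta_i)^2=O(1/d)$. A countable determining family of times and test functions gives the independence under $\mu$.

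For (W2), fix $\varepsilon>0$. Consider pairs of particles with $\zeta<\zeta'\wedge\bar t$ and $|C'_\zeta|>|C_\zeta|+\varepsilon$, where $C$ and $C'$ use the limit $m$. This set is open. By the selection rule, it has $\mu_d\otimes\mu_d$ measure zero for large $d$. So it has $\mu\otimes\mu$ measure zero, and Fubini's theorem gives (W2).

Finally, (3.5) gives
$$\frac1d\sum_{t_j\le t}(C^j_{i_j})^2=(1+o(1))\sum_{t_j\le t}(t_{j+1}-t_j)\frac{n-j}d.$$
The fourth moment bound gives uniform integrability, so the limit is (W3). $\square$

### B.4 Densities of surviving particles

The OMP system depends only on the law of $|X|$. In this subsection and the next, we take $X$ symmetric.

Fix a solution and $|\xi|\le M$. With a Brownian motion $\widetilde B$, define the backward path $Y_{t'}=x-\xi(m(t)-m(t'))+\widetilde B_{t-t'}$ and
$$u_\xi(t,x;r)=\mathbb E\big[p_\tau(Y_\tau-m(\tau)\xi);\ |Y|\le b+r\text{ on }(\tau,t]\big].\tag{B.2}$$
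By time reversal, $u_\xi(t,x):=u_\xi(t,x;0)$ is the density of $C_t$ on $\{\zeta>t\}$, given $X=\xi$. Put
$$U=\mathbb Eu_X,\qquad H(t,x)=\int_x^\infty U(t,x')\,dx',\qquad \ell=-\log u_0(t,\cdot).$$
Derivatives of convex or concave functions are right derivatives.

**Lemma B.3.** *The following hold uniformly for $t\le\bar t$ and $|\xi|\le M$.*

1. *For $|x|,|r|\le c$, the function $\log u_\xi(t,x;r)$ is bounded and Lipschitz in $(x,r)$.*
2. *On $(-b(t),b(t))$, the function $\ell$ is even and convex, $\ell'(x)\ge x/t$ for $x\ge0$, and $|\partial_x\log u_\xi+\ell'|\le K$. In particular, $e^{-Kx}u_\xi(t,x)$ is nonincreasing on $[-c,\infty)$.*
3. *$U(t,x)\le K\sqrt{b(t)-x}$ for $0\le x<b(t)$.*
4. *For every $\nu>0$ there is $\theta>0$ such that $U\ge\nu\min(H,\theta)$ for $x\ge0$.*

*Proof. Part 1.* By Lemma A.2, the logarithm is jointly concave in $(x,r)$. It is bounded near $(0,0)$, because $b\ge c$ and $m$ is Lipschitz. So it is Lipschitz on a smaller neighborhood.

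*Part 2.* The ratio $u_0/p_t$ is the survival probability of a Brownian bridge, which is even and log-concave in $x$. This gives the assertions about $\ell$.

Write $u\preceq w$ if $u(x')w(x)\le u(x)w(x')$ for all $x<x'$. This likelihood ratio order is preserved by translation, by restriction to an interval, and by Gaussian convolution [12]. A log-concave function precedes its right translates.

Impose the boundary only at the points of a finite partition of $[\tau,t]$. A step of length $\Delta$ translates $u_\xi$ by $\xi$ times the increment of $m$, convolves it with $p_\Delta$, and restricts it. Up to a constant factor, the same step translates $w=e^{Kx}u_0$ by $K\Delta$, convolves it with $p_\Delta$, and restricts it. Both functions stay log-concave.

For large $K$, we have $u_\xi\preceq w$ at time $\tau$, and the translation of $w$ is always the larger one. By induction, $u_\xi\preceq e^{Kx}u_0$ at time $t$. Likewise $e^{-Kx}u_0\preceq u_\xi$. Refining the partition gives the derivative bound. The monotonicity follows, using Part 1 on $[-c,0]$.

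*Part 3.* The function $U(t,\cdot)$ is the density of $C_t$ minus
$$\mathbb E\big[p_{t-\zeta}\big(x-C_\zeta-X(m(t)-m(\zeta))\big);\ \zeta<t\big].$$
We have $|p_h(x)-p_h(x')|\le Kh^{-3/4}|x-x'|^{1/2}$, and $\zeta$ has a bounded density. So $U(t,\cdot)$ is uniformly $\frac12$-Hölder. It vanishes beyond $b(t)$.

*Part 4.* If $\ell'(x)\ge K+\nu$, Part 2 gives $U(x')\le U(x)e^{-\nu(x'-x)}$ for $x'\ge x$, so $H\le U/\nu$. Otherwise $x\le\bar t(K+\nu)$ and $\ell'\le K+\nu$ on $[0,x]$. Parts 1 and 2 then bound $U(x)$ below by a positive constant depending on $\nu$. $\square$

### B.5 Uniqueness

**Lemma B.4.** *The OMP system has at most one solution.*

*Proof.* Let two solutions $(b_1,m_1)$ and $(b_2,m_2)$ agree up to a time $t_*\ge\tau$. It suffices to show that they agree slightly longer. Construct both from the same $(X,B)$, and write $C=m_1X+B$. Consider $h=t-t_*\in(0,h_0]$.

By Lemma B.1, both boundaries are at most $\bar b(t):=K_0\sqrt{\log(1/h)}$ for a suitable $K_0$. Define the increasing functions
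$$\omega(t)=\omega_0e^{\Lambda h},\qquad \epsilon(t)=\tfrac1{12}\,\omega(t)e^{-\lambda\bar b(t)}.$$
We will choose $\lambda$ large, then $\Lambda$ large, then $h_0$ small. The constants $K$ do not depend on these choices. Let $\omega_0$ be the least number such that
$$|b_1-b_2|\le\omega,\qquad M|m_1-m_2|\le\epsilon\qquad\text{on }(t_*,t_*+h_0].\tag{B.3}$$

As $h\downarrow0$, Lemma B.1 gives $|b_1-b_2|\to0$ and $|m_1-m_2|e^{\lambda\bar b}\le Khe^{\lambda\bar b}\to0$. So $\omega_0\to0$ as $h_0\to0$, and we may assume that $\omega$, $\lambda\omega$ and $\Lambda\omega$ are small. If $\omega_0>0$, one of the inequalities in (B.3) is an equality at some time. We suppose $\omega_0>0$ and show that both are strict. By (2.1),
$$|s_1-s_2|\le Kh\omega.\tag{B.4}$$

**Step 1: The bound on $m$ is strict.** Let $E(r)$ be the event that $|C|\le b_1$ on $(\tau,t_*]$ and $|C|\le b_1+r$ on $(t_*,t]$. Then $\{\zeta_2>t\}\subseteq E(2\omega)$. The function $P(r)=\mathbb P(E(r)\mid X)$ is log-concave and lies in $[c,1]$ for $r\ge-c$. With $r=h^{2/5}$,
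$$P(2\omega)-P(0)\le\log\frac{P(2\omega)}{P(0)}\le\frac{2\omega}r\log\frac{P(0)}{P(-r)}\le\frac{K\omega}r\big(P(0)-P(-r)\big).$$

On $E(0)\setminus E(-r)$, Lemma B.1(2) shows that either $C$ oscillates by more than $r$ on $[t_*,t]$, or $|C_t|>b_1(t)-3r$. By Lemma B.3(3), this event has probability at most $Kr^{3/2}$. Hence $\mathbb P(\zeta_1\le t<\zeta_2)\le Kh^{1/5}\omega$. The same holds with the indices exchanged.

Subtracting the two copies of (2.2) gives
$$(m_1-m_2)\big(\sigma^2+\mathbb E[X^2;\zeta_2>t]\big)=\mathbb E\big[XC_t(\mathbf 1_{\zeta_2>t}-\mathbf 1_{\zeta_1>t})\big].$$
So $M|m_1-m_2|\le K\bar b\,h^{1/5}\omega$, which is less than $\epsilon$ when $h_0$ is small.

**Step 2: Comparison of the densities.** Let $u_\xi,U,H$ belong to solution 1. Let $\hat u_\xi,\hat U,\hat H$ be the corresponding functions for the same process $C$, killed at $\zeta_2$ instead. Each $\hat u_\xi(t,\cdot)$ is a translate, by at most $\epsilon$, of the density for solution 2. We claim that
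$$u_\xi(t,x)\le e^{K\omega}\,\hat u_\xi(t,x-\omega-\epsilon)\qquad(x\ge0).\tag{B.5}$$

Fix $a=\omega(t)+\epsilon(t)$. For every $t'\le t$, Lemma B.3(1) gives
$$u_\xi(t',0)\le e^{K\omega(t)}u_\xi(t',-a;-a)\le e^{K\omega(t)}\hat u_\xi(t',-a).$$
At time $\tau$, both densities equal the same Gaussian density. So $u_\xi(\tau,x')\le e^{K\omega(t)}\hat u_\xi(\tau,x'-a)$ for all $x'\ge0$.

Stop the backward path $Y$ in (B.2) when it hits $0$ or reaches time $\tau$. If $Y$ has satisfied the constraint of solution 1 until then, $Y-a$ has satisfied that of solution 2. The strong Markov property gives (B.5).

**Step 3: Comparison of the drifts.** Put $F=m_1'\,\mathbb E[Xu_X]$ and $\hat F=m_1'\,\mathbb E[X\hat u_X]$. For $x\ge0$, define
$$z=\tfrac12\omega e^{-\lambda x},\qquad y=x-\omega+z.$$
If $x\le\bar b$, then $6\epsilon\le z\le\omega/2$. Let $\tilde u_\xi,\tilde U,\tilde F,\tilde H$ be the averages of $\hat u_\xi,\hat U,\hat F,\hat H$ over $[y-3\epsilon,y]$ at time $t$, viewed as functions of $(t,x)$. The corresponding average of $\hat H_{xx}$ is
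$$Q=\frac{\hat U(y-3\epsilon)-\hat U(y)}{3\epsilon}.$$
We claim that, for $0\le x\le\bar b$,
$$Q\ge-K\tilde U,\qquad |F-\tilde F|\le K\big(|U-\tilde U|+\omega\tilde U+zQ_+\big).\tag{B.6}$$

This is immediate if $\tilde U=0$. Otherwise put $L=\log(\hat U(y-3\epsilon)/\hat U(y))$, which may be infinite. The monotonicity in Lemma B.3(2) gives $L\ge-K\epsilon$ and
$$e^{-K\epsilon}\hat U(y)\le\tilde U\le e^{K\epsilon}\hat U(y-3\epsilon).$$
These imply the first part of (B.6), and also
$$Q_+\ge c\,\tilde U\min(1,L_+)/\epsilon.\tag{B.7}$$

Let $D$ be the smaller of $\mathbb E(u_X-\tilde u_X)_+$ and $\mathbb E(\tilde u_X-u_X)_+$. Then $|F-\tilde F|\le K(|U-\tilde U|+2D)$ and $D\le\tilde U$. If $L\ge1$, then (B.7) gives $D\le KzQ_+$, as required.

Suppose $L<1$, and put $y^*=y-z-\epsilon=x-\omega-\epsilon$. By (B.5) and monotonicity, both $u_\xi$ and $\tilde u_\xi$ are at most $e^{K\omega}\hat u_\xi(y^*)$. Hence $D\le e^{K\omega}\hat U(y^*)-\tilde U$. Since $\min(1,e^v-1)\le2v$ for $v\ge0$,
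$$D\le2\tilde U\Big(K\omega+\log\frac{\hat U(y^*)}{\tilde U}\Big).\tag{B.8}$$

Let $q=\ell'(y-2\epsilon)$, where $\ell$ belongs to solution 2. It is finite because $\hat U(y)>0$. By Lemma B.3(2), for every $\xi$ the function $-\partial_x\log\hat u_\xi$ is

- at least $q-K$ on $[y-\epsilon,y]$,
- at least $-K$ on $[y-3\epsilon,y]$,
- at most $q+K$ on $[y^*,y-3\epsilon]$.

The first two bounds give $q\le L/\epsilon+K$. The third gives $\hat U(y^*)\le e^{z(q+K)_+}\hat U(y-3\epsilon)$. Therefore
$$\log\frac{\hat U(y^*)}{\tilde U}\le\frac{2z}\epsilon L_++K\omega.$$
Together with (B.7) and (B.8), this proves (B.6).

**Step 4: A differential inequality.** Let $\mathcal L=\partial_t-\frac12\partial_x^2$. By symmetry, solution $k$ kills particles on the positive side at rate $J_k=(\delta-s_k)/(2b_k^2)$. For $x>-c$, Itô's formula gives, in the sense of distributions,
$$\mathcal LH=F-J_1\mathbf 1_{x<b_1},\qquad \hat F-J_2\le\mathcal L\hat H\le\hat F.$$
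The right sides are bounded. By interior $L^p$ estimates for the heat equation [13], $H$ and $\hat H$ have one time derivative and two space derivatives locally in every $L^p$, $p<\infty$. The following computations therefore hold almost everywhere.

By (B.3) and (B.4), there is a constant $K_1$ with $J_2\le(1+K_1\omega/e)J_1$. Take $\theta$ from Lemma B.3(4) with $\nu=10K_1$, and put
$$\psi(v)=\theta(1-e^{-v/\theta}),\qquad G=H+K_1\omega\,\psi(H).$$
Then $K_1\psi(H)\le U/10$. For $0\le x<b_1$,
$$\mathcal LG=(1+K_1\omega\psi')(F-J_1)+K_1\Lambda\omega\psi-\tfrac12K_1\omega\psi''U^2.$$
Where $H\le\theta$, we have $\psi'\ge1/e$, so $(1+K_1\omega\psi')J_1\ge J_2$. Where $H>\theta$, we have $U\ge c$, so $J_2-J_1\le K\omega U$. Also $|F|\le KU$ and $U\le K$. Thus
$$\mathcal LG\le F-J_2+(K+\Lambda/10)\,\omega U.\tag{B.9}$$

Next, $y_x=1-\lambda z$, $y_{xx}\ge0$, $-y_t\ge\Lambda\omega/2$ and $\epsilon'\ge0$. Differentiate
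$$\tilde H=\int_0^1\hat H(t,y-3\epsilon v)\,dv$$
and use $Q\ge-K\tilde U$. This gives
$$\begin{aligned}\mathcal L\tilde H&\ge\tilde F-J_2+\tfrac12(1-y_x^2)Q+\tfrac12\Lambda\omega\tilde U\\&\ge\tilde F-J_2+\tfrac12\lambda zQ_++(\Lambda/2-K\lambda)\,\omega\tilde U.\end{aligned}\tag{B.10}$$

Let $W=G-\tilde H$. Since $W_x=-(1+K_1\omega\psi')U+y_x\tilde U$, we have
$$|U-\tilde U|\le|W_x|+(K_1+\lambda)\,\omega\tilde U.$$
Combine this with (B.6), (B.9) and (B.10), using $\Lambda\omega\le1$:
$$\mathcal LW\le K|W_x|+(K-\lambda/2)zQ_++\big(K(1+\lambda)-\tfrac25\Lambda\big)\omega\tilde U.$$
Choose $\lambda$ and then $\Lambda$ so that the last two terms are nonpositive. Then
$$\mathcal LW\le K|W_x|\qquad\text{for }0\le x<b_1(t).\tag{B.11}$$

**Step 5: The bound on $b$ is strict.** For $x\ge b_1(t)$ we have $G=0$, so $W\le0$. For all $x\ge0$,
$$\tilde H\ge\hat H(x-\omega/2)\ge\hat H(x)+\tfrac13\omega\hat U(x),\qquad G\le H+\tfrac1{10}\omega U.$$
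At $x=0$, symmetry gives $H-\hat H=(s_2-s_1)/2$. Also $\hat U\ge e^{-K\omega}U\ge c$ there, by Lemma B.3(1). So (B.4) gives $W(t,0)\le0$ when $h_0$ is small.

At time $t_*$ we have $H=\hat H$, and hence $G\le\hat H(x-\omega/2)$. By continuity and the Gaussian tail of $H$, it follows that $\int_0^\infty W_+^2\,dx\to0$ as $t\downarrow t_*$. Multiplying (B.11) by $W_+$ and integrating by parts gives
$$\frac d{dt}\int_0^\infty W_+^2\le-\int_0^\infty(\partial_xW_+)^2+2K\int_0^\infty W_+|\partial_xW_+|\le K^2\int_0^\infty W_+^2 .$$
By Gronwall's inequality, $W\le0$.

For $0\le x<b_1(t)$ we have $H>0$, and therefore $\tilde H>0$. This requires $y-3\epsilon<b_2+\epsilon$. Since $z\ge6\epsilon$, we obtain $b_1\le b_2+\omega-2\epsilon$. Exchanging the solutions gives $|b_1-b_2|<\omega$.

Both inequalities in (B.3) are thus strict, a contradiction. Hence $\omega_0=0$. $\square$

### B.6 Proof of Theorem 3.1

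Lemmas B.1 and B.2 give existence, and Lemma B.4 gives uniqueness. Hence $\mu_d$ converges in probability to the law of $(X,B,\zeta)$.

Since $s$ is continuous and strictly increasing, $j/d\to s(t)$ implies $t_j\to t$ and $m_j\to m(t)$. This gives (3.2) and the convergence of the empirical law. Because $s^*/d\to\mathbb P(X\neq0)$, the limiting fraction of indices with $0<|\xi_i|\le\varepsilon$ vanishes as $\varepsilon\downarrow0$. This gives (3.1).

Finally, $\mathbf A(\mathbf x_j-\bar{\mathbf x})=\boldsymbol\eta-\mathbf r_j$, and by (3.4)
$$\frac{\boldsymbol\eta^T\mathbf r_j}{\|\mathbf r_j\|_2^2}=\frac{\sigma C_0^j}{\sqrt d}\to\sigma^2m(t).$$
Expanding $\|\boldsymbol\eta-\mathbf r_j\|_2^2$ gives (3.3). $\square$

## C Proofs of results in Section 4

**Lemma C.1.** *If $s_\infty<\delta$, then $T(t)\to0$ as $t\to\infty$.*

*Proof.* Otherwise (2.2) gives $|m(t)|=O(\sqrt t)$, so $\mathbb E\sup_{[\tau,2t]}C^4=O(t^2)$. By (W3) and Cauchy–Schwarz,
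$$(\delta-s_\infty)\,t\le\mathbb E[C_\zeta^2;t<\zeta\le2t]=O(t)\,\mathbb P(t<\zeta\le2t)^{1/2}=o(t),$$
a contradiction. $\square$

**Proof of Theorem 4.1.** We use the noiseless case of [21, Theorem 2.1]; see also [15, Lemma B.2]. Suppose the current support $\mathbf S$ misses $k$ indices of $\mathbf S^*$, and put
$$k'=\Big\lceil4k\,\frac{\rho_1^+}{\rho_l^-}\log\frac{20\rho_l^+}{\rho_l^-}\Big\rceil.$$
That theorem states that if $l\ge|\mathbf S\cup\mathbf S^*|+k'$, the residual vanishes within $k'$ further iterations. Since $\rho_l^->0$, the output is then $\bar{\mathbf x}$.

Write $f(t)=\mathbb P(X\ne0,\zeta>t)$. Fix $a<\delta$ and take $l=\lfloor ad\rfloor$. By Lemma A.1 and Theorem 3.1, there is a constant $K_a$, depending only on $a$ and $\delta$, with the following property. If $s(t)+K_af(t)<a$, then with high probability
$$\mathbf x_N=\bar{\mathbf x}\qquad\text{and}\qquad N\le\big(s(t)+K_af(t)+o(1)\big)d.\tag{C.1}$$

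Theorem 3.1 also gives $N\ge(s_\infty-o(1))d$. If $s_\infty<\delta$, then $f(t)\to0$ by Lemma C.1. Applying (C.1) with $a\in(s_\infty,\delta)$ and large $t$ gives recovery and $N/d\to s_\infty$.

If $s_\infty=\delta$, then $N\le n$ gives $N/d\to\delta$. The inclusion $\mathbf S^*\subseteq\mathbf S_j$ forces $\mathbf r_j=\mathbf 0$, so it fails for $j<N$.

In both cases, only $(s_\infty-s(t)+o(1))d$ indices are selected after time $t$. Letting $t\to\infty$ in (3.1) gives the limit of $|\mathbf S^*\setminus\mathbf S_N|/d$. $\square$

**Proof of Corollary 4.1.1.** With $\sigma=0$, Itô's formula and (2.2) give
$$\mathbb EC_{t\wedge\zeta}^2=\mathbb EC_\tau^2+\int_\tau^t(1-s)+2\big(m(t)-m(\tau)\big).$$
Here $\mathbb EC_\tau^2=\tau+m(\tau)$ and $m(\tau)=\delta\tau$. Subtracting (W3) gives $\mathbb E[C_t^2;\zeta>t]=(1-\delta)t+2m(t)$. Substituting $B_t=C_t-m(t)X$ and using (2.2) again,
$$m(t)^2\,T(t)=\delta t-\mathbb E[B_t^2;\zeta\le t].\tag{C.2}$$

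*Part 1.* Suppose $s_\infty<\delta$. By Lemma C.1,
$$\delta>s_\infty=\alpha+\mathbb P(X=0,\ \zeta<\infty).$$
In particular $\delta\in(\alpha,1)$, so $\tau$ is bounded above and below in terms of the law of $X$. The constants in this part depend only on that law.

By (2.2) and (C.2), $1\le|m|T+\sqrt{tT}\le2\sqrt{tT}$. Hence $|m(t)|\le2t$, and $\mathbb E\sup_{[\tau,2\tau]}C^4\le K$. Now (W3) and Cauchy–Schwarz give $s(2\tau)\ge c$. By (2.1), there is $t\le2\tau$ with $b(t)\le K$. Therefore
$$\mathbb P(X=0,\ \zeta<\infty)\ge(1-\alpha)\,\mathbb P(|B_t|>K)\ge c_X,$$
and $\delta>\alpha+c_X$.

*Part 2.* Here $o(1)$ refers to $L\to\infty$, and constants depend only on $\alpha$ and $\delta$. Put $t_L=2^{L^2}\tau$ and $\gamma=L^{1/4}$. A union bound over the $L^2$ dyadic intervals gives
$$\mathbb P\big(|B_t|\ge\gamma\sqrt t\text{ for some }t\in[\tau,t_L]\big)\le4L^2e^{-\gamma^2/4}=o(1).$$
Let $t'$ be the first time at which $b(t')\le\gamma\sqrt{t'}$. By Lemma B.1(3), $t'>\tau$. A particle with $X=0$ can be killed by time $t'\wedge t_L$ only on the event above. So for $t\le t'\wedge t_L$, using (C.2),
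$$s(t)\le\alpha+o(1),\qquad m(t)^2T(t)\ge(\delta-\alpha-o(1))\,t.$$

The law of $X$ satisfies $\mathbb E[X^2;|X|\le v]\le v^2/(2L)$. If $t'\le t_L$, every survivor at $t'$ has $|m(t')X|\le\gamma\sqrt{t'}+|B_{t'}|$. This gives
$$m(t')^2T(t')\le(\gamma^2+1)\,t'/L=o(t'),$$
a contradiction. Hence $s(t_L)\le\alpha+o(1)$.

All but at most $L$ of the dyadic intervals $(t,2t]$ have $\mathbb P(t<\zeta\le2t)\le1/L$. On such an interval, (C.2) gives $m^2\le2t/T(2t)$. By (W3),
$$\tfrac12(\delta-\alpha)\,t\le\mathbb E[C_\zeta^2;t<\zeta\le2t]\le4t\Big(\frac{T(t)}{T(2t)}-1\Big)+\frac{Kt}{\sqrt L}.$$
So $T$ decreases by a fixed factor on each such interval, and $T(t_L)\le e^{-cL^2}$. Thus $f(t_L)\le e^{2L}T(t_L)=o(1)$.

Applying (C.1) with $a=(\alpha+\delta)/2$ gives $s_\infty\le\alpha+o(1)$. Lemma C.1 then gives $s_\infty\ge\alpha$. $\square$

**Proof of Theorem 4.2.** Since $T\ge\sigma^2>0$, Lemma C.1 gives $s_\infty=\delta$. Choose $t$ with $s(t)=a$. By Theorem 3.1, the two limits are $\mathbb P(X\ne0,\zeta>t)$ and $\mathbb P(X=0,\zeta\le t)$. The first is positive because $b\ge c$ and $m$ is Lipschitz on $[\tau,t]$. The second is positive because $b(t)<\infty$. $\square$
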